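\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\uwram}{{\sc uw-ram}}
\newcommand{\fsram}{{\sc fs-ram}}
\newcommand{\ram}{{\sc ram}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Lower Bound for Searching Prefix Sums\\ in the Ultra-Wide Word Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Ultra-Wide Word model of Farzan, L\'opez-Ortiz, Nicholson, and Salinger lets a sequential program access $w$ arbitrary $w$-bit words with one instruction. This removes the known lower bounds for several data structure problems. In particular, with multiplication, dynamic prefix sums take constant time per operation. We show that this success does not extend to the inverse query, which asks where the prefix sums first exceed a given value. For $w=\Theta(\log n)$, updates of $\Theta(\log n)$ bits, and polylogarithmic update time, this query requires $\Omega(\log^{2/3}n/\log\log n)$ time. The bound holds for every instruction set and any amount of space, with amortization and bounded-error randomization. Thus the wide word speeds up the search in a plain binary tree by a factor of at most $O(w^{1/3}\log w)$. The whole search needs only as many memory probes as a constant number of wide instructions can make, so the proof must bound adaptivity. It uses round elimination, which by itself gives us the exponent $1/2$, and restarts it periodically by cell sampling. The best upper bound that we know is $O(\log n/\log\log n)$, and we do not close the remaining gap.
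\end{abstract}

\section{Introduction}

Farzan et al.~\cite{FLNS} extended the word-\ram\ with words of $w^2$ bits and with instructions that read or write $w$ unrelated memory locations at once. In the resulting model, the \uwram, they obtained $w$-fold speedups for dynamic programming and string searching. They also obtained constant time priority queues and, for short entries, constant time dynamic prefix sums. They conjectured that further lower bounds could be avoided in the same way. Later work supports this view: there are \uwram\ structures for predecessor search in expected amortized constant time and linear space~\cite{BGSt}, and for dynamic range minima in $O(\log\log\log n)$ time~\cite{BGPS}.

Prefix sums are a good test of how far these results go. On a word-\ram\ with $w=\Theta(\log n)$ and word-size updates, the problem takes $\Theta(\log n)$ time per operation~\cite{PD}. Bille, G{\o}rtz, and Skjoldjensen~\cite{BGSk} reduced this on the \uwram\ to $O(\log\log n)$ without multiplication and to $O(1)$ with it. Their structure reads all relevant nodes of a Fenwick tree~\cite{Fenwick} together, which is possible because the query determines their addresses. The companion query \emph{search}, also called \emph{select}, finds the position at which the prefix sums exceed a given value. It is the query made by an adaptive arithmetic decoder, and by the usual method of sampling from a changing distribution. A search descends the tree and learns each address only from the previous node. Bille et al.\ left its complexity on the \uwram\ as an open problem~\cite[Sect.~4.4]{BGSk}.

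The usual lower bounds say nothing about this question. They count memory probes, and all $O(\log n)$ probes of a search would fit in a constant number of wide instructions if their addresses were known. One has to prove that no representation of the array makes those addresses available early.

\subsubsection{Summary of Results}
We prove a trade-off between update time $t_u$ and search time $t_q$ on any machine that accesses $k\le w$ words per step. With $\lambda=\log n/\log(wt_u)$, it states that
\[
t_q=\Omega\bigl(\lambda/k^{1/3}+\sqrt{\lambda}\bigr).
\]
It holds when updates may write $\Theta(\log n)$-bit values, even if the entries always add up to at most $n$. In particular:
\begin{itemize}
\item On the \uwram\ with $w=\Theta(\log n)$ and polylogarithmic update time, search takes $\Omega(\log^{2/3}n/\log\log n)$ time, whatever the instruction set. To our knowledge, no superconstant bound for this query has been published.
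\item For the same parameters, the bound holds for every layout of the overlapping \fsram\ memory, on which the prefix sums result of~\cite{FLNS} is based. It also holds for a CRCW PRAM with $O(\log n)$ processors.
\item For any word size $w=n^{o(1)}$, constant search time forces update time $n^{\Omega(1)}$.
\end{itemize}
A tree of degree $w$ gives $O(\log n/\log w)$ time for both operations (Appendix~\ref{app:upper}). For $w=\Theta(\log n)$, the best possible speedup over a binary tree therefore lies between $\Omega(\log w)$ and $O(w^{1/3}\log w)$.

Section~\ref{sec:model} defines the model and discusses earlier work. Section~\ref{sec:instance} constructs the hard instance. Section~\ref{sec:sim} proves three lemmas about simulating queries, and Section~\ref{sec:proof} combines them. Section~\ref{sec:concl} concludes.

\section{The Model}\label{sec:model}

Logarithms are binary, and $[a]=\{0,\dots,a-1\}$. We assume $2\le n<2^w$.

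\subsection{Searchable Prefix Sums}

We maintain an array $A[1..n]$ of nonnegative integers, initially zero. The operation $\mathit{update}(i,c)$ sets $A[i]$ to $c$. The query $\mathit{search}(c)$ returns the least $i$ with $A[1]+\dots+A[i]>c$. Updates that add a signed amount are equivalent to ours, since one can keep a copy of $A$.

A data structure has \emph{amortized times} $t_u,t_q\ge1$ if every fixed sequence of $a$ updates and $b$ queries takes expected time at most $at_u+bt_q$. Each query must be correct with probability at least $2/3$. Queries may modify the memory. The initial memory may contain arbitrary tables, free of charge.

\subsection{Rounds of Parallel Probes}

In the \emph{$k$-probe model} the memory consists of $w$-bit cells with addresses of at most $2w$ bits. An operation proceeds in rounds, and in each round it reads or writes at most $k$ cells. Its choices may depend arbitrarily on its argument, its coins, and the results of its earlier rounds. Time is the number of rounds.

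Regard the registers of a \uwram\ as memory cells. Then each memory access, and each instruction that computes any function of a constant number of wide words, takes $O(1)$ rounds with $k=w$. The variant with $k$ blocks per wide word, also proposed in~\cite{FLNS}, corresponds to general $k$.

\begin{theorem}\label{thm:main}
Let $1\le k\le w$. Every data structure for searchable prefix sums in the $k$-probe model with amortized times $t_u,t_q$ satisfies
\[
t_q=\Omega\bigl(\lambda/k^{1/3}+\sqrt\lambda\bigr),\qquad\text{where }\lambda=\frac{\log n}{\log(wt_u)}.
\]
This holds even if the sum of all entries never exceeds $n$.
\end{theorem}

An \fsram\ has at most $2^w$ registers of at most $w$ bits, and a bit may belong to several registers~\cite{FS,BKMN}. If each bit is stored in its own cell, as in~\cite{FLNS}, a register access is one round. A step of a PRAM with $O(w)$ processors is $O(1)$ rounds. This gives the following.

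\begin{corollary}
Let $w=\Theta(\log n)$ and $t_u=\log^{O(1)}n$. Then search requires $\Omega(\log^{2/3}n/\log\log n)$ time on the \uwram\ with any instruction set, on the \fsram\ with any layout, and on the CRCW PRAM with $O(\log n)$ processors and $w$-bit words.
\end{corollary}

\subsection{Relation to Other Work}

A cell-probe lower bound divided by $w$ is a \uwram\ lower bound. The $\Omega((\log n/\log\log n)^2)$ bounds of Larsen~\cite{Larsen} and Ko~\cite{Ko} therefore have nontrivial consequences in this model. They apply to problems that need many probes, and search is not such a problem.

Brody and Larsen~\cite{BL} proved lower bounds for non-adaptive dynamic data structures, which include those with one-round queries. Ko and Weinstein~\cite{KW} and Dvo\v{r}\'ak and Loff~\cite{DL} treated the multiphase problem when queries alternate between old and new cells in a restricted way. Liu, Pan, and Yin~\cite{LPY} studied rounds of parallel probes for static nearest neighbor search. We allow a growing number of rounds and place no condition on which cells they read.

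Our proof builds on several known ideas. Epochs come from the chronogram method of Fredman and Saks~\cite{FS}. Lemma~\ref{lem:round} is a round elimination argument in the tradition of~\cite{MNSW,SV}. Lemma~\ref{lem:restart} uses cell sampling~\cite{PTW,Larsen}, together with rejection sampling of the kind used to compress messages~\cite{HJMR}. It must handle the fact that a sample does not reveal which other cells an epoch wrote, a difficulty also met in~\cite{LWY,Ko}. The hard instance resembles the nested offsets of a tiered vector~\cite{GK}. The main new point is that cell sampling can cancel the loss that round elimination accumulates.

\section{A Hard Instance}\label{sec:instance}

Round $t_u$ up to an integer and put
\[
\eps=\frac1{30w^4},\qquad P=20w^5t_u,\qquad Q=\frac{8P}{\eps^3}.
\]
Thus $\log Q=O(\log(wt_u))$. Let $S,m\ge1$ be integers, to be chosen in Section~\ref{sec:proof}, with
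\begin{equation}\label{eq:size}
Q^{20Sm^2}\le n.
\end{equation}
Put $p=m^2$, $K=Q^{p+m+2}$, and $r=\lfloor Sm/2\rfloor$. We will show that $r$ rounds do not suffice for a query, provided that $S=1$ or $k\le m^3$.

\subsection{A Tree of Shifts}

The instance is a tree with $d=S(m+p)$ internal levels, numbered from the root. Level $j$ has a degree $D_j$, a shift range $K_j$, and a target $\tau(j)\ge j$. The levels form $S$ consecutive \emph{stages}, and each stage is a chain followed by a window.
\begin{itemize}
\item A \emph{chain} has $m$ levels, with $K_j=Q^m,Q^{m-1},\dots,Q$ in this order. On each of them, $D_j=K_j^2$ and $\tau(j)=j$.
\item A \emph{window} has $p$ levels. Let $b$ be the last one. Every level $j$ of the window has $K_j=K$ and $\tau(j)=b$. The degrees are $D_j=Q$ for $j<b$, and $D_b=K^2$.
\end{itemize}
The nodes of level $j$ are the digit strings in $V_j=[D_1]\times\dots\times[D_{j-1}]$. We call the leaves, which are the elements of $V_{d+1}$, \emph{positions}. The degrees in one stage multiply to $Q^{4m^2+3m+3}\le Q^{10m^2}$, so $|V_{d+1}|^2\le n$. By~\eqref{eq:size}, each of $d$, $p$, and $Sm$ is at most $w$. Since all degrees are at least $Q$, we have $\sum_{i<j}|V_i|\le2|V_j|/Q$.

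Every node $v\in V_j$, for $j\le d$, holds an independent uniform \emph{shift} $f_j(v)\in[K_j]$. We write $F_j=(f_j,\dots,f_d)$ and $f_{<j}=(f_1,\dots,f_{j-1})$. A query is an independent uniform position $x$. Set $y_1=x$. Given $y_j$, let $v_j\in V_j$ be its first $j-1$ digits, and obtain $y_{j+1}$ by adding $f_j(v_j)$ to digit $\tau(j)$, modulo $D_{\tau(j)}$. The answer to the query is $y_{d+1}$.

For fixed $f_j$, the map $y_j\mapsto y_{j+1}$ is a bijection that preserves the first $j-1$ digits. Hence every $y_j$ is uniform and independent of $F_1$, and every $v_j$ is an ancestor of the answer.

\subsection{Encoding the Tree in an Array}

Define $W_{d+1}=1$ and $W_j=D_jW_{j+1}+K_jW_{\tau(j)+1}$. A leaf is represented by one array entry of value $1$. A node $v\in V_j$ is represented by an entry of value $(K_j-f_j(v))W_{\tau(j)+1}$, then its children in order, and then an entry of value $f_j(v)W_{\tau(j)+1}$. These entries add up to $W_j$, whatever the shifts are. A shift can thus be changed by two updates, of which we perform the decreasing one first.

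We have $W_j\le 2D_jW_{j+1}$, so $W_1\le 2^d|V_{d+1}|\le n$. The number of entries is at most $2|V_{d+1}|\le n$, and the rest of the array stays zero.

Write $x^i$ and $y^i$ for the digits of $x$ and $y_{d+1}$. Suppose that no addition wraps around, so that $y^i=x^i+\sum_{j:\tau(j)=i}f_j(v_j)$. The entries before the leaf $y_{d+1}$ then add up to
\[
\sum_{j}\Bigl((K_j-f_j(v_j))W_{\tau(j)+1}+y^jW_{j+1}\Bigr)
=\sum_j\Bigl(K_jW_{\tau(j)+1}+x^jW_{j+1}\Bigr)=:c(x).
\]
The value $c(x)$ depends only on $x$ and is always less than $W_1$. So $\mathit{search}(c(x))$ returns the entry of $y_{d+1}$ unless an addition wraps around. That happens with probability at most $\sum_jK_j/D_{\tau(j)}\le d/Q<1/100$.

\subsection{Epochs}

We now turn an amortized randomized structure into a deterministic one with fixed budgets. A \emph{write list} is a set of (address, content) pairs with distinct addresses. Given a memory $M_{d+1}$ and write lists $\Delta_d,\dots,\Delta_1$, let $M_j$ be $M_{j+1}$ overwritten by $\Delta_j$.

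\begin{lemma}\label{lem:epochs}
Suppose that $1+t_q\le r/100$. Then there are a fixed memory $M_{d+1}$, write lists $\Delta_j$, and a deterministic query algorithm with the following properties.
\begin{enumerate}
\item $\Delta_j$ is a function of $F_j$ and has at most $4w^4t_u|V_j|$ entries.
\item On input $x$, the algorithm makes at most $r$ rounds of at most $k$ reads from $M_1$. It outputs $y_{d+1}$ with probability at least $1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We define a random sequence of operations. A \emph{$1$-phase} writes a fresh random $f_1$ and then makes $2(d+1)t_u$ independent random queries $\mathit{search}(c(x))$. For $2\le j\le d$, a \emph{$j$-phase} writes a fresh random $f_j$, using $2|V_j|$ updates, and continues with $D_{j-1}$ independent $(j-1)$-phases. The whole sequence sets every leaf entry to $1$ twice and then runs $D_d$ independent $d$-phases.

There are $|V_{d+1}|/|V_j|$ phases of level $j$. Hence there are $2(d+1)|V_{d+1}|$ updates and $q=2(d+1)t_u|V_{d+1}|$ queries, and the expected total time is at most $q(1+t_q)$.

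Choose one of the queries uniformly. It takes more than $r$ rounds with probability at most $1/100$. The $j$-phase containing it is uniform among the $j$-phases, so its expected time is at most
\[
2(d+1)t_u(1+t_q)|V_j|\le 4w^2t_u|V_j|/100.
\]
By Markov's inequality and $d\le w$, with probability at least $99/100$ this time is at most $4w^3t_u|V_j|$ for all $j$ simultaneously. So with probability at least $2/3-3/100>1/2$, all these bounds hold and the chosen query identifies $y_{d+1}$.

By averaging, we can preserve this probability while fixing the index of the chosen query, all coins, and all random choices other than its argument $x$ and the shifts $f_1,\dots,f_d$ current at that time.

\emph{Epoch $j$} begins with the $j$-phase containing the chosen query. It ends when the $(j-1)$-phase containing that query begins or, for $j=1$, when the query itself begins. Let $M_{d+1}$ be the memory before epoch $d$. Let $\Delta_j$ list the cells written in epoch $j$, with their contents at the end of the epoch. This list depends only on $F_j$. If it exceeds the stated size, replace it by the empty list. Stop the query after $r$ rounds, and let it keep its own writes privately. These changes affect no outcome in which the time bounds hold.\qed
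\end{proof}

The pair $(f_j,\Delta_j)$ can be encoded in $P|V_j|$ bits, using $w$ bits per shift and $4w$ bits per list entry. The \emph{tag} of a cell is the least $j$ such that $\Delta_j$ contains its address, or $d+1$ if there is none. We regard tags as part of the memories, so that $M_j$ carries the tags determined by $\Delta_j,\dots,\Delta_d$.

We pad the query with empty rounds up to $Sm$ rounds. Its \emph{view} after $t$ rounds is the sequence of contents and tags that it has read. A view takes at most $2w^3\le P$ bits, and together with $x$ it determines all addresses up to round $t+1$.

\section{Simulation of Queries}\label{sec:sim}

The idea is to reproduce the first $t$ rounds of the queries that pass through all nodes of level $j$ from much less than one bit of advice per node. If this can be done, those rounds cannot have found the shifts of level $j$ or of later levels.

Each level of a chain extends such a simulation by one round, but multiplies the advice per node by $Q$. To survive $m$ rounds we must start from $Q^{-m}$ bits per node, and the chain multiplies the size of the tree by $Q^{\Theta(m^2)}$. This gives the term $\sqrt\lambda$ of Theorem~\ref{thm:main}.

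A window brings the advice back down to $Q^{-m}$ bits per node, provided that the query has read at most $p$ cells from one of its epochs. To spoil a window, the query must spend more than $p^2=m^4$ probes on it. A chain accounts for $m$ rounds, and hence for only $mk$ probes. For $m^3\ge k$ we therefore gain $\Omega(m)$ rounds per stage.

We now make this precise. The \emph{record} $R_{j,t}$ consists of $x$, $f_{<j}$, $\Delta_{<j}$, and the view after $t$ rounds. The \emph{state} is $\Sigma_{j,t}=(F_j,y_j,R_{j,t})$. We write a position as $(v,z)$, where $v\in V_j$ and the \emph{suffix} $z$ consists of digits $j,\dots,d$.

\begin{definition}
A \emph{$(j,t)$-simulator of rate $\rho$} consists of an encoder and a decoder. The encoder is randomized, and maps $F_j$ and a suffix $z$ to a string of a fixed length, at most $\rho|V_j|$ bits. The decoder is deterministic, and maps this string and a position $(v,z)$ to a record or to $\bot$.

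Draw $F_j$ and $y_j=(v,z)$ uniformly and independently, run the encoder and the decoder, and let $\widehat\Sigma$ consist of $F_j$, $y_j$, and the output. The simulator \emph{covers} an event $G$ with \emph{loss} $\eta$ if, for every set $\mathcal E$,
\begin{equation}\label{eq:cover}
\Pr[G\text{ and }\Sigma_{j,t}\in\mathcal E]\le\Pr[\widehat\Sigma\in\mathcal E]+\eta .
\end{equation}
\end{definition}

The encoder does not know $v$, so one string must serve all nodes of the level. Since $R_{1,0}$ is just $x=y_1$, there is a $(1,0)$-simulator of rate $0$ that covers the sure event with no loss.

We use two standard facts. If $X_1,\dots,X_N$ are independent, then $\sum_iI(X_i;Z)\le I(X_1,\dots,X_N;Z)$. If $X$ is uniform and $I(X;Z)\le2\eps^2$, then the law of $X$ given $Z$ has expected total variation distance at most $\eps$ from uniform. The second fact follows from the inequalities of Pinsker and Jensen, and it also holds when the information is bounded only on average.

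\subsection{Eliminating a Round}

\begin{lemma}\label{lem:round}
Let $j$ be a chain level and let $t<Sm$. Suppose that a $(j,t)$-simulator of rate $\eps^2/K_j$ covers $G$ with loss $\eta$. Then some $(j+1,t+1)$-simulator of rate $\eps^2Q/K_j$ covers $G$ with loss $\eta+2\eps$.
\end{lemma}

\begin{proof}
The state $\Sigma_{j+1,t+1}$ is a function $\Phi$ of $\Sigma_{j,t}$, computed as follows. Shift the position by $f_j$, and move $f_j$ and $\Delta_j$ into the record. Obtain the addresses of round $t+1$ from the record. Answer each of them from the first of $\Delta_1,\dots,\Delta_j$ that contains it, and otherwise from $M_{j+1}$. The same recipe applies to a simulated state, with $\bot$ remaining $\bot$. It suffices to build a simulator whose state is within distance $2\eps$ of $\Phi(\widehat\Sigma)$.

\emph{Encoder.} Given $F_{j+1}$ and a suffix $z'$, draw a fresh $f_j^0$ and a uniform $o\in[K_j]$. For each $a\in[K_j]$, run the old encoder on $(f^0_j,F_{j+1})$ and the suffix $z_a=(o+aK_j,z')$. Let $Z$ consist of $o$ and the $K_j$ resulting strings. From $Z$ the old decoder produces an output $\widehat R_{v,a}$ for each position $(v,z_a)$.

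Let $L=K_j/\eps$, and draw $f_j^1,\dots,f_j^L$ independently from the law of $f_j^0$ given $(Z,F_{j+1},z')$. The new string contains:
\begin{enumerate}
\item $Z$;
\item for each $(v,a)$ with $\widehat R_{v,a}\ne\bot$, the tagged contents in $M_{j+1}$ of the addresses that $\widehat R_{v,a}$ determines for round $t+1$;
\item for each $\ell\in\{1,\dots,L\}$, the shifts $f_j^\ell$ and the list $\Delta_j$ determined by $(f_j^\ell,F_{j+1})$.
\end{enumerate}
The first two items take at most $K_jP|V_j|$ bits, and the third takes $LP|V_j|$ bits. Since $|V_{j+1}|=K_j^2|V_j|$, the rate is at most $2P/(\eps K_j)\le\eps^2Q/K_j$.

\emph{Decoder.} Given a position $(v,u,z')$ with $u\in[D_j]$, write $u\equiv o+aK_j+s\pmod{D_j}$ with $a,s\in[K_j]$. This determines $a$ and $s$. Find the least $\ell\ge1$ with $f_j^\ell(v)=s$, and output $\bot$ if there is none. Otherwise output the record that $\Phi$ computes from $(f_j^\ell,F_{j+1})$, $(v,z_a)$, and $\widehat R_{v,a}$. The string contains everything needed for this.

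\emph{Analysis.} Let $\Omega=(F_{j+1},z',Z,v,a)$, and let $\mu$ be the law of $f_j^0(v)$ given $\Omega$. As $u$ is uniform, $a$ and $s$ are uniform and independent of each other and of $(F_{j+1},z',Z,v)$.

In particular, $((f^0_j,F_{j+1}),(v,z_a),\widehat R_{v,a})$ is distributed as $\widehat\Sigma$. So $\Phi(\widehat\Sigma)$ can be generated by drawing $\Omega$, then $s$ from $\mu$, then $f_j$ from the law of $f_j^0$ given $\Omega$ and $f_j^0(v)=s$, and applying $\Phi$. The selected copy $f_j^\ell$, when it exists, has exactly this last law. The new simulator therefore differs from this process in only two ways: its $s$ is uniform, and there may be no $\ell$.

The residue $o$ is independent of $f_j^0$, and the rest of $Z$ has at most $\eps^2|V_j|$ bits. Thus $I(f_j^0;Z\mid F_{j+1},z')\le\eps^2|V_j|$, and $\mu$ has expected distance at most $\eps$ from uniform. When $s$ is drawn from $\mu$, the probability that there is no $\ell$ is
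\[
\sum_s\mu(s)(1-\mu(s))^L\le K_j/L=\eps .
\]
The total distance is at most $2\eps$.\qed
\end{proof}

A full chain thus turns a simulator of rate $\eps^2Q^{-m}$ into one of rate $\eps^2$ at the first level of the following window. It gains $m$ rounds and adds $2m\eps$ to the loss.

\subsection{Hidden Shifts}

For each window level $j$, let $H_j$ be a random set that contains every address, and each of $p$ additional \emph{dummy} symbols, independently with probability $1/Q$. These sets are independent of each other and of $(F_1,x)$. For a set $H$, let $C_j(H)$ consist of the entries of $\Delta_j$ whose addresses lie in $H$, together with the dummies in $H$.

The next lemma shows that a simulator of small rate keeps every later shift unpredictable, even when this sample is revealed.

\begin{lemma}\label{lem:hidden}
Let $j\ge e$ be window levels. Suppose that an $(e,t)$-simulator of rate $\eps^2$ covers $G$ with loss $\eta$, and that $H_j$ is independent of $(F_1,x,G)$. Let $\mathcal L\subseteq[K]$ be a set of size at most $\eps K$ that is determined by $R_{j,t}$, $C_j(H_j)$, and $F_{j+1}$. Then
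\[
\Pr[G\text{ and }f_j(v_j)\in\mathcal L]\le\eta+2\eps .
\]
\end{lemma}

\begin{proof}
Let $B=(f_i)_{i\ge e,\,i\ne j}$ and $\Gamma=(\Delta_e,\dots,\Delta_{j-1},C_j(H_j))$. The set $\mathcal L$ is a function of $(R_{e,t},B,\Gamma)$, and $v_j$ is a function of $(y_e,B)$. So for each value of $H_j$, the event $f_j(v_j)\in\mathcal L$ is a property of $\Sigma_{e,t}$. By~\eqref{eq:cover}, averaged over $H_j$, it suffices to bound its probability by $2\eps$ for the simulated state. There we take $\mathcal L$ to be empty if the decoder outputs $\bot$ or a record for which $\mathcal L$ is undefined.

Write $y_e=(v,z)$ and let $Z$ be the encoder's string. The set $\mathcal L$ is now a function of $(Z,y_e,B,\Gamma)$.

The lists $\Delta_e,\dots,\Delta_{j-1}$ take at most $2P|V_j|/Q$ bits. The sample has a prefix-free encoding of expected length at most
\[
1+4w(4w^4t_u|V_j|+p)/Q\le2P|V_j|/Q .
\]
Hence the entropy of $\Gamma$ is at most $4P|V_j|/Q\le\eps^2|V_j|$.

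Condition on $B$. The node $v_j$ depends only on $v$ and on digits $e,\dots,j-1$ of $z$, and it depends on them bijectively. Let $g_z$ be the restriction of $f_j$ to the $|V_e|$ nodes obtained by fixing $z$ and varying $v$. The $|V_j|/|V_e|$ choices of those digits partition $f_j$ into independent restrictions. Averaging over $z$ gives $I(g_z;\Gamma\mid B,z)\le\eps^2|V_e|$. Since $Z$ has at most $\eps^2|V_e|$ bits,
\[
I(g_z;\Gamma,Z\mid B,z)\le2\eps^2|V_e| .
\]
Averaging over $v$ gives $I(f_j(v_j);\Gamma,Z\mid B,y_e)\le2\eps^2$. So given $(Z,y_e,B,\Gamma)$, the shift $f_j(v_j)$ has expected distance at most $\eps$ from uniform. A uniform value lies in $\mathcal L$ with probability at most $\eps$.\qed
\end{proof}

\subsection{Restarting a Simulation}

We now prove a converse. If a query has read few cells of epoch $j$ and its shift at level $j$ is still unpredictable, then it can be simulated afresh at a very small rate. No earlier simulator is used, so the accumulated advice is discarded.

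For a window level $j$, define the \emph{summary}
\[
Y_j(H)=(f_{<j},\Delta_{<j},C_j(H)).
\]
A value $s\in[K]$ is \emph{likely} for $(Y,F_{j+1},v)$ if
\[
\Pr[f_j(v)=s\mid Y_j(H_j)=Y,\ F_{j+1}]>\frac1{\eps K}.
\]
Fewer than $\eps K$ values are likely.

The query is \emph{sparse at $(j,t)$} if its first $t$ rounds read $p'\le p$ distinct cells with tag $j$. In that case, let $U$ consist of the addresses of these cells and the first $p-p'$ dummies, so that $|U|=p$. Put $Y^+=Y_j(H_j\cup U)$. Note that sparseness and $Y^+$ are determined by $R_{j,t}$ and $C_j(H_j)$.

Let $G_{j,t}$ be the event that the query is sparse at $(j,t)$ and that $f_j(v_j)$ is not likely for $(Y^+,F_{j+1},v_j)$.

\begin{lemma}\label{lem:restart}
Let $j$ belong to a window with last level $b<d$, and let $t\le Sm$. Some $(b+1,t)$-simulator of rate $\eps^2Q^{-m}$ covers $G_{j,t}$ with loss $2\eps$.
\end{lemma}

\begin{proof}
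Put $N=\eps^2K$ and $T=Q^p/\eps^3$. For fixed $F_{j+1}$, a \emph{history} $\omega$ is a choice of $f_1,\dots,f_j$ together with the resulting lists $\Delta_1,\dots,\Delta_j$.

\emph{Encoder.} Given $F_{b+1}$ and a suffix $z$, which consists of digits $b+1,\dots,d$, draw fresh shifts $f_{j+1},\dots,f_b$. Write them down with their lists. This fixes $F_{j+1}$ and $M_{j+1}$. Then perform $T$ independent \emph{trials}. In each trial, draw and write down the following.
\begin{enumerate}
\item A summary $Y$, from the law of $Y_j(H_j)$ given $F_{j+1}$.
\item $N$ histories, drawn independently from the law of the history given $Y_j(H_j)=Y$ and $F_{j+1}$.
\item An independent uniform residue $o\in[K]$.
\end{enumerate}
A position is \emph{listed} in the trial if its suffix is $z$ and its digit $b$ is congruent to $o$ modulo $K$. Regard a listed position as a value of $y_j$. The shifts $f_{<j}$ in $Y$ then determine $x$. The \emph{tentative run} of this position executes $t$ rounds of the query $x$. It answers each probe from $\Delta_{<j}$ if possible, otherwise from the sampled entries in $Y$ (with tag $j$) if possible, and otherwise from $M_{j+1}$. The encoder also writes down the view of the tentative run of every listed position.

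A trial has $|V_{b+1}|/K$ listed positions, each costing at most $P$ bits. Its summary, histories, and residue take at most $(2N+4)P|V_j|\le6NP|V_b|$ bits. The shifts $f_{j+1},\dots,f_b$ and their lists take at most $2P|V_b|$ bits. Since $|V_{b+1}|=K^2|V_b|$, the rate is at most
\[
\frac{TP}{K}+\frac{8TNP}{K^2}\le\frac{2TP}{K}=\frac{2P}{\eps^3Q^{m+2}}\le\eps^2Q^{-m}.
\]

\emph{Decoder.} Given $y_{b+1}$, undo the shifts $f_b,\dots,f_{j+1}$ to obtain $y_{j+1}$. Its suffix is still $z$. Let $v$ be its first $j-1$ digits. In each trial there is exactly one $s\in[K]$ such that subtracting $s$ from digit $b$ of $y_{j+1}$ gives a listed position $y$. A history $\omega$ of that trial \emph{succeeds} if
\begin{enumerate}
\item[(a)] $f_j(v)=s$ in $\omega$, and
\item[(b)] under $\omega$, the query with $y_j=y$ is sparse at $(j,t)$, and all of its set $U$ appears in the sample of $Y$.
\end{enumerate}

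The decoder can test (b). Suppose first that the tentative run probes an address of $\Delta_j$ that is neither in $\Delta_{<j}$ nor in the sample. The true run under $\omega$ agrees with the tentative run until the first such probe and makes that probe too, so (b) fails. If there is no such probe, the two runs coincide, and (b) can be read off the stored view. In particular, the tentative view is the true view whenever $\omega$ succeeds.

The decoder takes the first successful history of the first trial that has one. It outputs the record $R_{b+1,t}$ formed from this history, the shifts and lists of levels $j+1,\dots,b$, the query $x$, and the stored view. If no history succeeds, it outputs $\bot$.

\emph{Analysis.} The pair $(F_{j+1},y_{j+1})$ has the same law in the real and simulated experiments, so we fix it. In the real experiment the history still has its original law given $F_{j+1}$, because $y_{j+1}$ is independent of all shifts. Let $\pi(\omega,Y)$ be the real probability that the history is $\omega$, the query is sparse at $(j,t)$, and $Y^+=Y$. These numbers add up to at most $1$.

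Consider one of the $N$ history slots of one trial. Its history and the trial's summary are jointly distributed as a fresh history and $Y_j(H_j)$. The value $s$ is uniform and independent of both, so (a) has probability $1/K$. When (a) holds, $y$ is the value of $y_j$ that the real experiment has under the same history. If that query is sparse, then $U\subseteq H_j$ has probability $Q^{-p}$, and conditioned on this, $H_j$ is distributed as an unconditioned copy united with $U$. Therefore
\begin{equation}\label{eq:slot}
\Pr[\text{the slot succeeds with history $\omega$ and summary $Y$}]=\frac{\pi(\omega,Y)}{KQ^p}.
\end{equation}
It follows that a trial contains a success with probability at most $\theta=N/(KQ^p)$. Note that $\theta T=1/\eps$.

Now let $(\omega,Y)$ be such that the shift $f_j(v)$ of $\omega$ is not likely for $(Y,F_{j+1},v)$. Condition on the event in~\eqref{eq:slot}. The other histories of the trial remain independent draws given $Y$. Each of them satisfies (a) with probability at most $1/(\eps K)$. So with probability at least $1-N/(\eps K)=1-\eps$, none of them succeeds. Trials are independent. Summing over trials and slots, the decoder selects $(\omega,Y)$ with probability at least
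\[
\sum_{i=0}^{T-1}(1-\theta)^i\,\theta\,(1-\eps)\,\pi(\omega,Y)
=\bigl(1-(1-\theta)^T\bigr)(1-\eps)\,\pi(\omega,Y).
\]
Since $(1-\theta)^T\le1/(1+\theta T)\le\eps$, this is at least $(1-2\eps)\pi(\omega,Y)$.

The pairs $(\omega,Y)$ just considered make up the event $G_{j,t}$. In both experiments the state at $(b+1,t)$ is the same function of $(F_{j+1},y_{j+1},\omega)$. Summing over these pairs gives~\eqref{eq:cover} with $\eta=2\eps$.\qed
\end{proof}

\section{The Lower Bound}\label{sec:proof}

Different queries may spoil different windows. We therefore apply the lemmas to every possible restart point, and choose the restart points afterwards, separately for each outcome.

\begin{lemma}\label{lem:final}
If~\eqref{eq:size} holds, and $S=1$ or $k\le m^3$, then $1+t_q>r/100$.
\end{lemma}

\begin{proof}
Suppose otherwise, and take the query algorithm of Lemma~\ref{lem:epochs}. Call $(j,t)$ a \emph{start} if $j$ lies in one of the first $S-1$ windows and $t\in\{m,2m,\dots,(S-1)m\}$. We also call $(0,0)$ a start, let $G_{0,0}$ be the sure event, and regard level $0$ as lying in a window that precedes the first stage.

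For each start $(j,t)$ there is a simulator of $t$ rounds at the first level of the next stage. It has rate $\eps^2Q^{-m}$ and covers $G_{j,t}$ with loss $2\eps$. This is trivial for $(0,0)$ and is Lemma~\ref{lem:restart} otherwise. Apply Lemma~\ref{lem:round} along the chain of that stage. We obtain an $(e,t+m)$-simulator of rate $\eps^2$ that covers $G_{j,t}$ with loss $(2m+2)\eps$, where $e$ is the first level of the next window.

The event $G_{j,t}$ does not involve $H_{j'}$ for any $j'\ge e$. So by Lemma~\ref{lem:hidden}, each of the following \emph{bad events} has probability at most $(2m+4)\eps\le6w\eps$.
\begin{enumerate}
\item For a window level $j'\ge e$: the event $G_{j,t}$ holds, the query is sparse at $(j',t+m)$, and $G_{j',t+m}$ fails. Here $\mathcal L$ is the set of values that are likely for $(Y^+,F_{j'+1},v_{j'})$, or the empty set if the query is not sparse.
\item If $t+m\ge r$: the event $G_{j,t}$ holds and the query outputs $y_{d+1}$. Here we use level $d$. The record $R_{d,t+m}$ determines both the output and $y_d$, and at most one value of $f_d(v_d)$ makes that output correct. Let $\mathcal L$ consist of this value.
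\end{enumerate}
There are at most $w^2$ starts and at most $2w$ bad events for each. Their total probability is at most $12w^4\eps<1/2$. Hence there is an outcome in which the query is correct and no bad event occurs. Fix such an outcome.

Call a window \emph{spoiled} if, for each of its $p$ levels, the query reads more than $p$ distinct cells with that tag. A spoiled window accounts for more than $m^4$ probes. If $k\le m^3$, the query makes at most $rk\le Sm^4/2$ probes, so fewer than $S/2$ windows are spoiled. Let $u$ be the number of unspoiled windows among the first $S-1$. Then $u+1>S/2$. This inequality also holds when $S=1$.

From each of these $u$ windows choose a level whose tag occurs in at most $p$ of the cells read. Call these levels $j_1<\dots<j_u$, and put $j_0=0$. For $i\ge1$ the query is sparse at $(j_i,t)$ for every $t$. Since $G_{0,0}$ holds and no bad event of the first kind occurs, induction gives $G_{j_i,im}$ for all $i\le u$. But $um+m>Sm/2\ge r$ and the query is correct. So the bad event of the second kind occurs for the start $(j_u,um)$, a contradiction.\qed
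\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $\Lambda=\log n/(20\log Q)$, so that $\Lambda=\Theta(\lambda)$ and~\eqref{eq:size} reads $Sm^2\le\Lambda$. If $\Lambda<1$, the theorem follows from $t_q\ge1$. Otherwise let $m_0=\lceil k^{1/3}\rceil$.

If $m_0^2\le\Lambda$, take $m=m_0$ and $S=\lfloor\Lambda/m^2\rfloor$. Then $Sm\ge\Lambda/(2m_0)\ge\sqrt\Lambda/2$.

If $m_0^2>\Lambda$, take $S=1$ and $m=\lfloor\sqrt\Lambda\rfloor$. Then $Sm\ge\sqrt\Lambda/2\ge\Lambda/(2m_0)$.

In both cases Lemma~\ref{lem:final} applies and gives $1+t_q>\lfloor Sm/2\rfloor/100$. Since $t_q\ge1$, we conclude that $t_q=\Omega(Sm)=\Omega(\lambda/k^{1/3}+\sqrt\lambda)$.\qed
\end{proof}

\section{Conclusions}\label{sec:concl}

Computing a prefix sum and searching for one have the same cost on the word-\ram. On the \uwram\ with multiplication and $w=\Theta(\log n)$, the first takes constant time, while the second takes $\Omega(\log^{2/3}n/\log\log n)$ time for any polylogarithmic update time. Neither richer instructions nor overlapping memory can remove this difference.

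We conjecture that the tree of degree $w$ is optimal for these parameters, so that the true search time is $\Theta(\log n/\log\log n)$. The loss in our proof comes from the factor $Q$ by which Lemma~\ref{lem:round} increases the rate in every round. An argument that eliminated $m$ rounds while enlarging the tree by only $Q^{O(m)}$ would close the gap.

\appendix
\section*{Appendix}

\section{Searching with a Wide Tree}\label{app:upper}

We include the routine upper bound for comparison. It uses only the restricted instruction set of~\cite{FLNS}.

\begin{proposition}
If the entries add up to less than $2^{w-1}$, then a \uwram\ with $k\ge2$ blocks supports update and search in $O(1+\log n/\log k)$ worst-case time.
\end{proposition}

\begin{proof}
Build a tree over $A$ whose degree is the largest power of two not exceeding $k$. Each node stores pointers to its children and, in one wide word, the prefix sums of their totals. A regular word can be copied to all blocks by a content read in which all addresses are equal. A constant wide word holds the index of each block.

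An update computes the change in $A[i]$ and follows the digits of $i$ down the tree. At each node it copies the absolute value of the change to all blocks, masks out the blocks before the relevant child, and adds or subtracts the result. No carry crosses a block boundary.

A search for $c$ compares $c$ with all sums of the current node in parallel. A shift by one block and a mask isolate the first block whose sum exceeds $c$. In one content write, this block writes its index to a fixed cell, while every other block writes to a scratch cell of its own. The search subtracts the preceding sum from $c$ and continues in the indicated child. Both operations spend constant time per level.\qed
\end{proof}

\end{document}
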